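# The best convex cost for compressed sensing of correlated signals: A variational formula and the sparse autoregressive source

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest compression rate at which some convex cost reconstructs a correlated signal, with vanishing mean square error, from noiseless i.i.d. Gaussian measurements. For every finite-variance source that is a stationary function of an i.i.d. sequence, this rate is given by a variational formula over couplings of the source with itself. For the sparse autoregressive source with jump density $\rho\to0$ and fixed autoregression parameter $0\le r<1$, the rate is $\rho\ln(1/\rho)+O(\rho)$. An explicit multiscale cost comes within $O(\rho)$ of it, whereas total variation does not. More generally, the best translation-invariant convex cost of range $R$ pays an excess of order $\rho\sqrt{\ln(1/\rho R)}$ when $\rho R$ is small.

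## Introduction

Compressed sensing recovers a signal $x^0\in\mathbb R^N$ from $P=\lfloor\alpha N\rfloor$ linear measurements $y=Fx^0$. Throughout, the entries of $F$ are i.i.d. centered Gaussians of variance $1/N$, independent of the signal. The standard reconstruction scheme is
$$\text{minimize } E(x)\quad\text{subject to}\quad Fx=y,\tag{1}$$
where the cost $E$ is convex. Its performance as $N\to\infty$ is measured by a critical compression rate $\alpha_c$.

Takeda and Kabashima [1] gave a replica scheme for evaluating $\alpha_c$ for a given correlated source and a given cost. Their example was the sparse autoregressive source SAR(1), which jumps with probability $\rho$ and otherwise stays constant. They reconstructed it with the total variation (TV), $\sum_i|x_{i+1}-x_i|$. Since their framework allows any cost, it raises a further question. *What is the best convex cost for a given correlated source, and is TV the best one for SAR(1)?*

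Subsequent studies have clarified the performance of particular costs. The TV threshold was related to a denoising risk in [2,3]. For $k$ jumps, TV needs about $\sqrt{kN}$ measurements in the worst case [4], while $O(k\ln^2N)$ suffice if the jumps are well separated [5]. For monotone signals with random jump positions, the threshold $\rho\ln(1/\rho)/(1-\rho)$ follows from the face counts of [6].

The closest work on the limits of *all* convex costs is that of Celentano and Montanari [7], extended to rotationally invariant matrices in [8]. Their setting uses the distribution of the signal components but not their order, and so does not cover piecewise constant signals.

In this article we first obtain an exact formula for the best convex threshold of a correlated source. We then evaluate it for SAR(1) up to $O(\rho)$, and find how long the interactions in the cost must be to reach this accuracy. The replica method is not used.

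## Coupling analysis: A formula for general sources

Let $x^0$ consist of the components $1,\dots,N$ of a process
$$x^0_i=f\big((\omega_{i+j})_{j\in\mathbb Z}\big),\qquad \omega_j\text{ i.i.d.},\qquad \mathbb E(x_i^0)^2<\infty .\tag{2}$$
We use the same symbol for a process and its restriction. A *convex cost* is a sequence of lower semicontinuous convex functions $E_N:\mathbb R^N\to\mathbb R\cup\{\infty\}$. It may depend on the law of the source and on $\alpha$, but not on $F$ or $y$.

Reconstruction *succeeds* if, with probability tending to one (w.h.p.), (1) has minimizers and all of them lie within $o(\sqrt N)$ of $x^0$. It is *exact* if w.h.p. $x^0$ is the unique minimizer. Let $\alpha_{\rm cvx}$ be the infimum of the rates at which some convex cost succeeds.

Let $(z_i)$ be i.i.d. standard Gaussians independent of $x^0$. For a stationary process $u$, write $\langle u\rangle=\mathbb Eu_1$. A *field* is a process $h$ with $\langle h^2\rangle<\infty$ that is a shift-covariant function of $(x^0,z)$. Fields are ergodic. We define the *gain*
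$$G(h)=\langle 2zh-h^2\rangle\le1 .$$
A *drift* is a field of the form
$$h=\mathbb E[x'\mid x^0,z]-x^0,$$
where $x'$ is jointly stationary with $(x^0,z)$ and has the same law as $x^0$.

**Theorem 1.** *For every source (2),*
$$\alpha_{\rm cvx}=\kappa:=\sup_{h\text{ drift},\ t\ge0}G(th).\tag{3}$$

For $h\ne0$, the supremum over $t$ is $\langle zh\rangle_+^2/\langle h^2\rangle$. Thus (3) measures how well a rearrangement that preserves the law of the source can follow an independent noise.

The proof uses two published results. The first is Gordon's inequality [9]. For a standard Gaussian matrix $\Phi$, compact sets $U,V$, and independent standard Gaussian $\gamma,\xi,z$,
$$\Pr\Big\{\min_{u\in U}\max_{v\in V}\big(u^{\rm T}\Phi v+\gamma|u||v|\big)\ge t\Big\}\ge\Pr\Big\{\min_{u\in U}\max_{v\in V}\big(|v|\xi^{\rm T}u+|u|z^{\rm T}v\big)\ge t\Big\}.$$
Let $\Phi$ have $\alpha N+O(1)$ rows. Let $V$ depend only on $x^0$ and lie in the centered ball of radius $B\sqrt N$, and put $w=\max_{v\in V}z^{\rm T}v$. Applying the inequality to $\Phi^{\rm T}$ and to $\Phi$, with the unit sphere as the other set, gives the following for fixed $B,\eta>0$.

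* **(G1)** If $V$ lies on the boundary sphere and $w\le(B\sqrt\alpha-\eta)N$ w.h.p., then w.h.p. $V$ misses $\ker\Phi$.
* **(G2)** If $V$ is convex and $w\ge(B\sqrt\alpha+\eta)N$ w.h.p., then w.h.p. $\Phi V$ contains the centered ball of radius $\eta N/2$.

The second is the duality for barycentric transport ([10], Theorem 2.11; see also [11], Theorem 1.1). For random vectors $X,Y$ in $\mathbb R^n$ with given square-integrable laws,
$$\inf_{\text{couplings}}\mathbb E\big|Y-\mathbb E[X|Y]\big|^2=\sup_\varphi\Big\{\mathbb E\inf_v\big(\varphi(v)+|Y-v|^2\big)-\mathbb E\varphi(X)\Big\},\tag{4}$$
where $\varphi$ is convex, Lipschitz and bounded below.

**Lemma 1.** *Let $h$ be a field with $\alpha<\sup_{t\ge0}G(th)$. Let $A_N$ be deterministic closed convex sets with $\operatorname{dist}(x^0+h,A_N)=o(\sqrt N)$ in probability. Then, for some $c>0$, w.h.p. there is $x\in A_N$ with $Fx=y$ and $|x-x^0|\ge c\sqrt N$.*

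*Proof.* Choose $B>\langle h^2\rangle^{1/2}$ with $\langle zh\rangle>B\sqrt\alpha$. Let $V$ be the intersection of $A_N-x^0$ with the ball of radius $B\sqrt N$. W.h.p. it contains a point within $o(\sqrt N)$ of $h$, so the ergodic theorem gives the hypothesis of (G2).

Form $\Phi$ by appending an independent standard Gaussian row $\zeta$ to $\sqrt NF$. By (G2), some $v\in V$ satisfies $Fv=0$ and $\zeta^{\rm T}v=\eta N/2$. Since $|\zeta|\le2\sqrt N$ w.h.p., we have $|v|\ge\eta\sqrt N/4$. ∎

The next lemma is a form of the classical blowing-up property.

**Lemma 2.** *If $\Pr\{\operatorname{dist}(x^0,A_N)\le\epsilon_N\sqrt N\}\ge\delta>0$ with $\epsilon_N\to0$, then $\mathbb E\operatorname{dist}(x^0,A_N)=o(\sqrt N)$.*

*Proof.* Approximate $f$ in (2), within $\epsilon$ in $L^2$, by a bounded function of finitely many coordinates. The resulting vector $\tilde x$ depends on $N+O(1)$ of the $\omega_j$. By Markov's inequality, the event
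$$\operatorname{dist}(\tilde x,A_N)\le\big(\epsilon_N+\epsilon\sqrt{2/\delta}\big)\sqrt N$$
has probability at least $\delta/2$.

The Hamming distance from $\omega$ to this event has variance $O(N)$ by the Efron–Stein inequality. It vanishes with probability at least $\delta/2$, so its mean is $O(\sqrt N)$. Changing $k$ of the $\omega_j$ moves $\tilde x$ by $O(\sqrt k)$. Hence
$$\mathbb E\operatorname{dist}(x^0,A_N)\le\big(\epsilon+\epsilon_N+\epsilon\sqrt{2/\delta}\big)\sqrt N+O(N^{1/4}),$$
and $\epsilon$ is arbitrary. ∎

*Proof of Theorem 1, lower bound.* Let $\alpha<G(th)$ for a drift $h$ and some $t>0$. Suppose that, along a subsequence and with probability at least $2\delta$, minimizers exist and all lie within $\epsilon_N\sqrt N$ of $x^0$, where $\epsilon_N\to0$. Call this event $\mathcal S$. On $\mathcal S$ the optimal value is finite, since $\ker F\neq0$. Let $E_*$ be its median conditional on $\mathcal S$, and put $A_N=\{E_N\le E_*\}$.

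Lemma 2 applies to $A_N$. The distance to $A_N$ is convex, so Jensen's inequality gives
$$\mathbb E\operatorname{dist}(x^0+h,A_N)\le\mathbb E\operatorname{dist}(x',A_N)=o(\sqrt N).$$
By Lemma 1, w.h.p. there is a feasible point of cost at most $E_*$ at distance at least $c\sqrt N$ from $x^0$. With probability at least $\delta$, however, $\mathcal S$ holds and the optimal value is at least $E_*$. The distant point is then a minimizer, which contradicts $\mathcal S$.

*Upper bound.* Fix $\kappa<\alpha'<\alpha$ and $\tau>0$. For a block of $n$ components, let
$$D_n=\sup\ \mathbb E\big[2\tau z^{\rm T}(\bar x-x^0)-|\bar x-x^0|^2\big],\qquad \bar x=\mathbb E[x'|x^0,z],$$
over all couplings in which $x'$ has the law of the block $x^0$. We first show that
$$\limsup_n D_n/n\le\tau^2\kappa.\tag{5}$$

Place independent copies of a nearly optimal $(x^0,z,x',\bar x)$ along $\mathbb Z$, and shift them by a uniform amount modulo $n$. These stationary processes have bounded second moments. Along a subsequence realizing the upper limit, they converge in law to a stationary process in which $(x^0,z)$ and $x'$ have the laws required of a drift.

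For bounded continuous local $\chi$, the identity $\mathbb E[(x'_1-\bar x_1)\chi(x^0,z)]=0$ passes to the limit. The limiting drift is therefore $h=\mathbb E[\bar x-x^0|x^0,z]$. By Jensen's inequality and Fatou's lemma, $\langle h^2\rangle$ is at most the lower limit of $\langle(\bar x-x^0)^2\rangle$. Also $\langle z(\bar x-x^0)\rangle=\langle zx'\rangle$ converges to $\langle zh\rangle$, because the fixed marginals make $z_1x_1'$ uniformly integrable. Thus the left side of (5) is at most $\tau^2G(h/\tau)$, which proves (5).

Now apply (4) with $Y=x^0+\tau z$ and $X=x'$. Any coupling of these extends to one in which $x'$ is conditionally independent of $(x^0,z)$ given $Y$. So the left side of (4) is at least $n\tau^2-D_n$. For large $n$ we obtain a convex $\varphi$ with
$$\mathbb E\sup_v\big[2\tau z^{\rm T}v-|v|^2-\varphi(x^0+v)+\varphi(x^0)\big]<n\tau^2\alpha'.$$
Adding a small multiple of the norm makes $\varphi$ coercive and preserves this inequality.

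Let $E_N$ be the sum of $\varphi$ over consecutive blocks, plus the squared norm of the leftover components. By the ergodic theorem, w.h.p. every $v$ with $E_N(x^0+v)\le E_N(x^0)$ satisfies
$$2\tau z^{\rm T}v-|v|^2\le N\tau^2\alpha'.$$
If $|v|=B\sqrt N$ with $B=\tau\sqrt{\alpha'}$, this reads $z^{\rm T}v\le B\sqrt{\alpha'}N$. By (G1), no such $v$ lies in $\ker F$. Convexity then puts all minimizers within $\tau\sqrt{\alpha'N}$ of $x^0$. Letting $\tau\to0$ sufficiently slowly with $N$ completes the proof. ∎

## Application: The sparse autoregressive source

### Model and reconstruction limits

The SAR(1) source [1] is the stationary chain
$$x^0_{i+1}=\begin{cases}rx_i^0+\sqrt{1-r^2}\,\eta_i&\text{with probability }\rho,\\ x_i^0&\text{with probability }1-\rho,\end{cases}$$
with i.i.d. standard Gaussian $\eta_i$. For $\rho>0$ and $0\le r<1$, iterating backwards puts it in the form (2).

Bond $i$ joins sites $i$ and $i+1$. Jumps occupy the bonds independently and cut the sites into *plateaus*, whose values are independent of their lengths. An average $\langle u\rangle$ equals $\rho$ times the expected sum of $u$ over a typical plateau, whose length has the law $\Pr\{L=k\}=\rho(1-\rho)^{k-1}$.

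A cost has *range $R$* if
$$E_N(x)=\sum_{i=1}^{N-R}\varphi(x_i,\dots,x_{i+R}),$$
where $\varphi:\mathbb R^{R+1}\to\mathbb R$ is convex, independent of $N$, and has finite mean under the source. Let $\alpha_R$ be the infimum of the rates at which such a cost succeeds. Put
$$\Lambda=\ln\frac1\rho,\qquad\Gamma=\ln\frac e{\rho R}.$$

**Theorem 2.** *Let $0<\rho\le1/2$ and $0\le r<1$. There are an absolute constant $C$, and constants $c_r,C_r>0$ depending only on $r$, for which the following hold.*

*(a) The best convex threshold satisfies*
$$\rho\Lambda-\tfrac72\rho\le\alpha_{\rm cvx}\le\rho\Lambda+C\rho .$$
*Above the upper bound, exact reconstruction is achieved by*
$$E(x)=\sum_{\ell\in\{1,2,4,\dots\},\ \ell\le1/\rho}\ell^{-3/4}\sum_i|x_{i+\ell}-x_i|.\tag{6}$$

*(b) For every integer $1\le R\le1/\rho$,*
$$\rho\Lambda+c_r\rho\sqrt\Gamma-C_r\rho\le\alpha_R\le\rho\Lambda+C\rho\sqrt\Gamma .$$
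*Above the upper bound, an explicit cost of range $R$ gives exact reconstruction. For $R=1$ this cost is TV.*

Two consequences should be noted. As $\rho\to0$, TV is optimal to leading order, but (6) strictly outperforms it and every other cost of bounded range. Moreover, an excess of $O(\rho)$ is possible precisely when the range is at least a constant fraction of the mean plateau length.

All the bounds rest on the following facts about isotonic regression. We write $H_m=\sum_{i\le m}1/i$.

**Lemma 3.** *Let $g$ be the projection of a standard Gaussian $\zeta\in\mathbb R^m$ onto the cone $\{g_1\ge\dots\ge g_m\ge0\}$, and set $g_{m+1}=0$.*

1. *For all $j$, $\sum_{i\le j}(\zeta_i-g_i)\le0$, with equality if $g_j>g_{j+1}$.*
2. *$\mathbb E|g|^2=H_m/2$.*
3. *$g_i$ is stochastically dominated by $|\zeta_1|/\sqrt i$.*

*Proof.* The cone is generated by the indicators of $\{1,\dots,j\}$, so part 1 is the optimality condition for the projection. Part 2 is the statistical dimension of the Weyl chamber of type BC, computed in [12].

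For part 3, suppose $g_i>0$, and let $j\ge i$ be the last index with $g_j=g_i$. Part 1 gives $jg_i\le\zeta_1+\dots+\zeta_j$. Embedding these sums in a Brownian motion $B$, we get $g_i\le\sup_{t\ge i}B_t/t$. Time inversion and the reflection principle finish the proof. ∎

### Lower bound for all convex costs

We construct a drift by shifting the jumps. Assume $\rho\le1/12$, since otherwise the lower bound in (a) is negative, and put $M=\lfloor1/(12\rho)\rfloor$.

Consider a jump at bond $t$ with height $\Delta=x^0_{t+1}-x^0_t$ and sign $\sigma$. Let $g^+$ and $g^-$ be the projections in Lemma 3 of $(-\sigma z_{t+i})_{i=1}^M$ and $(\sigma z_{t+1-i})_{i=1}^M$.

Choose $j\in\{1,\dots,M\}$ and a residue class modulo $3M$ uniformly at random. For each $s$ in the class, inspect the bonds $s-j+1,\dots,s+2j-1$. If they contain exactly one jump, and it is at $s$ or $s+j$, move it to the other of these positions with probability
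$$\min\{1,\ \epsilon(g_j^\pm-g_{j+1}^\pm)/|\Delta|\}.$$
Here $+$ is used for a move to the right and $-$ for a move to the left. Call the result $x'$.

This operation preserves the law of the source. Different windows use disjoint sets of $z_i$, and after averaging over $z$, the move probability is the same function of $|\Delta|$ in both directions. Condition on all values outside the blocks $\{s+1,\dots,s+j\}$. By the Markov property the blocks are then independent. The two configurations exchanged in a block have equal conditional probability, since they contain the same jump and the same number of pauses.

Let $L_-$ and $L_+$ be the lengths of the plateaus to the left and right of a jump. It can move by $\pm j$ exactly when
$$j\le m_\pm:=\min\{M,\ L_\mp,\ \lfloor L_\pm/2\rfloor\}.$$
As $\epsilon\to0$, the drift multiplied by $3M^2/\epsilon$ converges in $L^2$, by dominated convergence, to the field
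$$h^*_{t+i}=-\sigma(g_i^+-g^+_{m_++1})\quad(1\le i\le m_+),$$
$$h^*_{t+1-i}=\sigma(g_i^--g^-_{m_-+1})\quad(1\le i\le m_-).$$
These pieces have disjoint supports, and $h^*$ vanishes elsewhere.

By Lemma 3(1) and summation by parts, a piece of length $m$ contributes $\sum_{i\le m}(g_i^2-g_{m+1}^2)$ to the sum of $2zh^*-(h^*)^2$. By parts 2 and 3, its mean given $x^0$ is at least
$$\tfrac12H_M-\sum_{m<i\le M}\frac1i-\mathbf 1\{m<M\}.$$
Since $\Pr\{m<i\}\le3i\rho$ for $i\le M$, the unconditional mean is at least $H_M/2-6M\rho$. There are $2\rho$ pieces per site, and $H_M\ge\ln(M+1)$. Therefore
$$G(h^*)\ge\rho(H_M-12M\rho)\ge\rho(\Lambda-\ln12-1)\ge\rho\Lambda-\tfrac72\rho.\tag{7}$$
Theorem 1 now gives the lower bound in (a).

### Lower bound for costs of finite range

A cost of range $R$ cannot see the distance between two jumps that are more than $R$ apart. This allows us to remove short plateaus and create long ones without changing the mean cost. In this subsection, constants may depend on $r$.

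Fix $\varphi$. Let $\mathcal H$ be the convex cone of fields $h$ such that $\langle\varphi(x^0+th)\rangle\le\langle\varphi(x^0)\rangle$ for all small $t>0$. By Jensen's inequality, it contains every drift.

**Lemma 4.** *If $h\in\mathcal H$ and $\alpha<G(h)$, the cost defined by $\varphi$ fails.*

*Proof.* An affine cost fails for every $\alpha<1$. If $\varphi$ is not affine, then $\varphi(0)<\langle\varphi(x^0)\rangle$, because a block of the source is centered and has full support.

For small $t$ and then small $\eta>0$, the field $h'=(1-\eta)(x^0+th)-x^0$ satisfies $G(h'/t)>\alpha$ and
$$\langle\varphi(x^0+h')\rangle<E_*<\langle\varphi(x^0)\rangle$$
for some $E_*$. Lemma 1 with $A_N=\{E_N\le NE_*\}$ shows that w.h.p. the optimal value is at most $NE_*$.

By monotone convergence, $\varphi$ has a Lipschitz minorant whose mean under the source exceeds $E_*$. Hence w.h.p. every point within $o(\sqrt N)$ of $x^0$ has cost greater than $NE_*$. ∎

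Let $K\ge1$ be a constant to be chosen. We may assume $\Gamma\ge4K^2$, since otherwise the lower bound in (b) follows from (a) by enlarging $C_r$. Put
$$k=\lceil K/(\rho\sqrt\Gamma)\rceil,$$
so that $R\le k\le1/\rho$. Let $p_1$ and $p_3$ be the Gaussian densities of one and of three successive plateau values. They are bounded below on $[0,1]$ and $[0,1]^3$. We define two kinds of weighted local moves.

*Deletion.* Take a plateau of length $L\in[R,1/\rho]$ whose two neighbors have length at least $R$. Let the three values be $a_1,a_2,a_3$. Replace $a_2$ by $a_1$, with weight
$$\frac\theta L\,\frac{\mathbf 1_{[0,1]^3}(a_1,a_2,a_3)}{p_3(a_1,a_2,a_3)}.$$
The mean weight per site is
$$\nu_{\rm d}=\theta\rho^2\sum_{R\le L\le1/\rho}\frac{(1-\rho)^{L+2R-3}}L\asymp\theta\rho^2\Gamma .$$

*Insertion.* Discard $\lceil1/\rho\rceil$ sites at each end of every plateau, and cut the remainder, from the left, into complete blocks of length $k$. The number $\beta$ of blocks per site satisfies $c/k\le\beta\le1/k$. Let $a$ be the value on a block and $Z$ the sum of $z$ over it. Replace $a$ by $a'$ on the block, with weight
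$$\frac\eta{\sqrt k}\,\frac{\mathbf 1_{[0,1]^2}(a,a')\,\mathbf 1\{(a'-a)Z>0\}}{p_1(a)}\,da'.$$
The mean weight per site is $\nu_{\rm i}=\beta\eta/(2\sqrt k)$.

Let $h^{\rm d}$ and $h^{\rm i}$ be the weighted sums of the changes made by these moves. Under either weighting, the values involved are independent and uniform on $[0,1]$. For such $a,a'$, define
$$f_0=\mathbb E\varphi(a,\dots,a),\qquad J=\sum_{j=1}^R\mathbb E\varphi(\underbrace{a,\dots,a}_{j},a',\dots,a').$$
A deletion changes the mean cost of the affected windows from $2J+(L-R)f_0$ to $J+Lf_0$. An insertion changes it from $(k+R)f_0$ to $2J+(k-R)f_0$.

The total weight of the moves touching any window is bounded. For small $t$, convexity in each window therefore gives
$$\langle\varphi(x^0+t(h^{\rm d}+h^{\rm i}))\rangle\le\langle\varphi(x^0)\rangle+t(2\nu_{\rm i}-\nu_{\rm d})(J-Rf_0).$$
Choose $\theta$ so that $\nu_{\rm d}=2\nu_{\rm i}$. Then $h^{\rm d}+h^{\rm i}\in\mathcal H$, whatever $\varphi$ is. For $\eta\le1$,
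$$\theta\le\frac C{\rho^2\Gamma k^{3/2}}\le CK^{-3/2}\rho^{-1/2}\Gamma^{-1/4}.$$

It remains to compute the gain. On a block, $\mathbb E[Zh^{\rm i}]=\eta/(3\sqrt{2\pi})$ and $k\,\mathbb E(h^{\rm i})^2\le C\eta^2$. A small constant $\eta$ thus yields
$$G(h^{\rm i})\ge c\beta\ge c'\rho\sqrt\Gamma/K.$$
The support of $h^{\rm i}$ is disjoint from those of $h^*$ and $h^{\rm d}$. The field $h^{\rm d}$ is independent of $z$. Using Lemma 3(3) for the cross term, we have
$$\langle(h^{\rm d})^2\rangle\le C\theta^2\rho^2\Gamma\le CK^{-3}\rho\sqrt\Gamma,$$
$$\langle|h^*h^{\rm d}|\rangle\le C\theta\rho^2\sum_{L\le1/\rho}L^{-1/2}\le C\rho.$$
Together with (7), these give
$$G(h^*+h^{\rm d}+h^{\rm i})\ge\rho\Lambda+(c'K^{-1}-CK^{-3})\rho\sqrt\Gamma-C\rho.$$
This field is an $L^2$ limit of elements of $\mathcal H$. Taking $K$ large and applying Lemma 4 proves the lower bound in (b).

### A multiscale cost and the matching upper bounds

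Let $R\le n\le1/\rho$, with $R$ and $n$ powers of two. For $\ell=1,2,4,\dots,n$, put $\lambda_\ell=(n\ell)^{1/4}$ and $\ell'=\min(\ell,R)$. Consider the cost
$$E_{n,R}(x)=\sum_\ell\frac{\lambda_\ell}{\ell'}\sum_i|x_{i+\ell'}-x_i|.\tag{8}$$
It belongs to the family of nonlocal total variations [13]. We show that it gives exact reconstruction whenever
$$\alpha>\rho\Lambda+C\Big(\frac1n+n\rho^2\ln\frac e{\rho R}\Big).\tag{9}$$
Constants are now absolute.

For (a), take $n=R$ to be the largest power of two not exceeding $1/\rho$. Then (8) is a multiple of (6). For (b), round both $R$ and $n=1/(\rho\sqrt\Gamma)$ down to powers of two. This is permitted because $\rho R\sqrt\Gamma=e^{1-\Gamma}\sqrt\Gamma\le1$. So (9) implies both upper bounds.

Following the subgradient method of [12,14], we construct a field $s$ that is a subgradient of (8) at $x^0$ and has $\langle(z-s)^2\rangle$ bounded by the right side of (9). Restricting the cost to $N$ sites changes the subgradient by bounded amounts at a bounded number of sites. Every descent direction $v$ satisfies $z^{\rm T}v\le|z-s||v|$. The ergodic theorem and (G1) then imply exact reconstruction.

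**Step 1: the part of the noise that is left unfitted.** Consider a plateau $t+1,\dots,t+L$, whose left and right jumps have signs $\sigma$ and $\sigma'$. Put $m=\lfloor L/3\rfloor$. Let $g$ and $g'$ be the projections in Lemma 3 of $(-\sigma z_{t+i})_{i=1}^m$ and $(\sigma'z_{t+L+1-i})_{i=1}^m$. Set
$$p_{t+i}=-\sigma g_i,\qquad p_{t+L+1-i}=\sigma'g_i'\qquad(1\le i\le m),$$
and $p=0$ on the middle $L-2m$ sites. Let $q$ be constant on the middle sites and zero on the others, with $z-p-q$ summing to zero over the plateau.

Given $x^0$, Lemma 3(3) bounds the $L^8$ norm of $q_i$ by $C/\sqrt L$. With Lemma 3(2), this gives
$$\langle p^2\rangle=\rho\,\mathbb EH_m\le\rho(\Lambda+1),\qquad\langle q^2\rangle\le C\rho.\tag{10}$$

Define $W$ on bonds by $W=0$ at jumps and $W_i-W_{i-1}=z_i-p_i-q_i$. Lemma 3(1) gives
$$\sigma W_{t+j}\ge0,\qquad\sigma'W_{t+L-j}\ge0\qquad(0\le j\le m),\tag{11}$$
$$p_{j+1}\ne p_j\ \Longrightarrow\ W_j=0\qquad(j\in\mathbb Z).\tag{12}$$
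The oscillation of $W$ over $k$ consecutive steps satisfies
$$\mathbb E(\operatorname{osc}W)^8\le Ck^4.\tag{13}$$
Within one plateau, and given $x^0$, this follows from Doob's inequality for $z$, Lemma 3(3) for $p$, and the bound on $q$. In general, cut the steps at the jumps into pieces of lengths $k_j$. Since $W$ vanishes at the cuts, its oscillation is at most twice the largest oscillation on a piece, and $\sum k_j^4\le k^4$.

**Step 2: decomposition into scales.** Write $(T_\ell u)_i=(u_i-u_{i-\ell})/\ell$. Let $\mu_i^\ell$ be the point closest to zero in the convex hull of $W_i,\dots,W_{i+\ell-1}$, and set
$$f_i^\ell=\mu_i^\ell-\tfrac12(\mu_i^{2\ell}+\mu_{i-\ell}^{2\ell}).$$
Then $T_\ell f^\ell=T_\ell\mu^\ell-T_{2\ell}\mu^{2\ell}$. Since $\mu^1=W$,
$$z-p-q=\sum_{\ell\le n}T_\ell f^\ell+T_{2n}\mu^{2n}.\tag{14}$$
Both windows of length $2\ell$ contain the window of length $\ell$. Consequently
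$$\mu_i^\ell\text{ and }f_i^\ell\text{ lie between }0\text{ and }W_j\quad\text{for every }i\le j<i+\ell.\tag{15}$$

Let $\bar f^\ell$ be $f^\ell$ truncated to $[-\lambda_\ell,\lambda_\ell]$, and put
$$e=\sum_{\ell\le n}T_\ell(f^\ell-\bar f^\ell)+T_{2n}\mu^{2n}.$$
The quantity $|f^\ell_i|$ is at most an oscillation of $W$ over $3\ell$ steps, and $2n|(T_{2n}\mu^{2n})_i|$ is at most one over $4n$ steps. From (13) and $(|f|-\lambda)_+^2\le f^8/\lambda^6$, we obtain
$$\langle e^2\rangle^{1/2}\le C\sum_\ell\ell\lambda_\ell^{-3}+Cn^{-1/2}\le Cn^{-1/2}.\tag{16}$$

By stationarity, $\langle p\,T_\ell u\rangle=\ell^{-1}\mathbb E[u_i(p_i-p_{i+\ell})]$. For each term of $e$, the product inside this expectation vanishes by (12) and (15). Hence
$$\langle pe\rangle=0.\tag{17}$$
This orthogonality is what keeps the remainder in (a) at $O(\rho)$.

**Step 3: the subgradient.** On the bonds of each plateau, define
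$$v_{t+j}=\sigma\Big(1-\frac j{m+1}\Big),\qquad v_{t+L-j}=\sigma'\Big(1-\frac j{m+1}\Big)\qquad(0\le j\le m),$$
with $v=0$ in between. Its increments are at most $6/L$ in absolute value, and $v_iW_i\ge0$ by (11). Let $v_i^\ell=\operatorname{sgn}(x^0_{i+\ell}-x^0_i)$ if the bonds $i,\dots,i+\ell-1$ contain a jump, and let $v_i^\ell=v_i$ otherwise.

Let $\tilde f_i^\ell$ be the average of $\bar f^\ell_{i-j\ell'}$ over $0\le j<\ell/\ell'$. Then $T_{\ell'}\tilde f^\ell=T_\ell\bar f^\ell$. Put
$$u^\ell=v^{\ell'}-\tilde f^\ell/\lambda_\ell,\qquad s=-\sum_\ell\lambda_\ell T_{\ell'}u^\ell.$$
If the bonds $i,\dots,i+\ell'-1$ contain a jump, then $\tilde f_i^\ell=0$ by (15), so $u_i^\ell=\operatorname{sgn}(x^0_{i+\ell'}-x^0_i)$. Otherwise $v_i\tilde f_i^\ell\ge0$, so $|u_i^\ell|\le1$. Thus $s$ is a subgradient of (8). By (14),
$$z-s=p+q+e+b,\qquad b=\sum_\ell\lambda_\ell T_{\ell'}v^{\ell'}.\tag{18}$$

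**Step 4: the effect of nearby jumps.** For a site $i$, let $d\le D$ be the distances to its nearest and second nearest jumps, with adjacent bonds at distance one. Then $D$ is at most the length $L$ of the plateau containing $i$.

If $D>\ell$, both $v_i^\ell$ and $v_{i-\ell}^\ell$ are values of $v$ on bonds of that plateau, at most $2\ell$ apart. This gives $|(T_\ell v^\ell)_i|\le12/L$. The bound $2/\ell$ always holds, so
$$|(T_\ell v^\ell)_i|\le12/\max(\ell,D).$$

We have $\Pr\{d=j,D=k\}\le4\rho^2$ and $\Pr\{d=j\}\le2\rho$. Splitting the sums at $1/\rho$ gives
$$\mathbb E\max(\ell,D)^{-2}\le C\rho^2\ln\frac e{\rho\ell},\qquad\mathbb E\big[d^{-1/2}D^{-1}\big]\le C\rho^{3/2}.$$
The field $b$ depends only on $x^0$, and $\mathbb E[\,|p_i|\mid x^0]\le d^{-1/2}$ by Lemma 3(3). Summing over $\ell$, with $\ln(e/\rho\ell')\le\ln(e/\rho R)+\ln(n/\ell)$, we find
$$\langle b^2\rangle\le Cn\rho^2\ln\frac e{\rho R},\qquad\langle|pb|\rangle\le C\sqrt n\,\rho^{3/2}\le C\rho.\tag{19}$$

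Finally, $pq=0$, so (17) and (18) give
$$\langle(z-s)^2\rangle=\langle p^2\rangle+2\langle pb\rangle+\langle(q+e+b)^2\rangle.$$
Inserting (10), (16) and (19), and using $\rho\le1/n$, proves (9). This completes the proof of Theorem 2. ∎

## Summary and discussion

For Gaussian measurements and sources of the form (2), the best convex threshold is the supremum of the squared correlation between white noise and the drift of a rearrangement that preserves the source. Any explicit rearrangement therefore bounds all convex costs at once.

For SAR(1), shifting the jumps forces $\ln(1/\rho)-O(1)$ measurements per jump, and the cost (6) needs only a bounded number more. The logarithm is caused by convexity. Minimizing the number of jumps succeeds for every $\alpha>\rho$, because $y$ almost surely avoids the image of any fixed subspace that has dimension below $P$ and does not contain $x^0$.

These results also bear on two observations in [1]. The benefit of increasing $r$ is at most $O(\rho)$, even when the convex cost is adapted to $r$. Also, sparse differences were found there to be less useful than sparse components at $\rho=1/2$. For small $\rho$ the comparison is reversed, since the $\ell_1$ threshold for sparse components is asymptotic to $2\rho\ln(1/\rho)$ [15].

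We have not determined the coefficient of the $O(\rho)$ term, nor whether TV is optimal at moderate densities. It also remains open for which sources the rate in Theorem 1 can be approached with exact reconstruction.
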